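# Optimal Edge Sampling for Decentralized Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately a network can minimize an average of high-dimensional Lipschitz convex functions with $B$ messages, $T$ rounds and $Q$ subgradient calls. On every connected graph and for all budgets, the optimal error is a sum of three explicit terms, one for each resource. There is therefore no trade-off among the three. The upper bound is attained by an unbiased edge sampling algorithm that sends one vector per message. The lower bound needs no linear-span assumption: it covers all randomized protocols, with adaptive schedules and arbitrary messages of polynomial length. On a planar grid with $n$ nodes, accuracy $\epsilon$ takes $\tilde\Theta(\sqrt n/\epsilon)$ rounds, and the same order of messages suffices for the entire network.

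## 1 Introduction

In decentralized optimization, the nodes of a graph minimize the average of their private functions by talking to their neighbors. Most analyses count rounds and let every edge carry a message in every round [Duchi *et al.*, 2012; Scaman *et al.*, 2018]. The total traffic can then be very large.

Zhang *et al.* [2019] asked whether fast convergence is compatible with infrequent communication. Their algorithm DDA-ES runs distributed dual averaging (DDA) on randomly sampled edges, and they tune one sampling parameter to improve its guarantee under a fixed communication budget. This leaves the underlying questions open. What is the best accuracy that a budget can buy on a given graph? Which sampling rates attain it? Must the saved messages be paid for with time or computation?

We answer all three in the Euclidean setting, up to logarithmic factors. The answer depends only on how many large, mutually distant sets of nodes the graph contains. It also covers budgets far below $n$, where most nodes never communicate. Table 1 shows the case of a planar grid.

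| | Rounds | Messages | Subgradient calls |
|---|---|---|---|
| DDA, DDA-ES | $n/\epsilon^2$ | $n^2/\epsilon^2$ | $n^2/\epsilon^2$ |
| MSPD [Scaman *et al.*, 2018] | $\sqrt n/\epsilon$ | $n^{3/2}/\epsilon$ | $n/\epsilon^2$ |
| This paper, upper and lower bound | $\sqrt n/\epsilon$ | $\sqrt n/\epsilon$ | $1/\epsilon^2$ |

Table 1: Guarantees on the $\sqrt n\times\sqrt n$ grid, without logarithms. Messages and calls are totals over the network.

**Related Works:** Round complexity for nonsmooth problems is understood in the worst case over graphs with a given spectral gap [Scaman *et al.*, 2018; Kovalev *et al.*, 2024]. Those lower bounds, like the chain construction of Arjevani and Shamir [2015], restrict the vectors that a node may compute. Smoothing and aggregating gradients along a spanning tree uses $\mathcal O(n/\epsilon)$ messages on any graph. Randomized edge activation [Even *et al.*, 2021; Nabli and Oyallon, 2023] and token methods [Hendrikx, 2022] reduce traffic for smooth objectives, and Tyurin [2026] treats bandwidth constraints in stochastic optimization.

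The closest result is due to Woodworth and Srebro [2016]. They show that a nonsmooth finite sum needs $\tilde\Theta(\min\{\epsilon^{-2},\,n+\sqrt n/\epsilon\})$ proximal oracle calls. This corresponds to a star graph in which messages are oracle queries and answers. We know of no earlier characterization for general graphs.

Our algorithm borrows stored gradients [Defazio *et al.*, 2014], damped memory updates [Mishchenko *et al.*, 2019], negative momentum [Allen-Zhu, 2017] and bias-reduced Moreau gradients [Asi *et al.*, 2021]. Its clusters come from ball growing [Awerbuch and Peleg, 1990], in the spirit of metric Ramsey theory [Bartal *et al.*, 2005]. The lower bound uses pointer chasing [Nisan and Wigderson, 1993] and density-restoring partitions [Göös *et al.*, 2017], two tools also combined by Mao *et al.* [2025].

**Notations:** The graph $G=(V,E)$ is connected and undirected, with $n\ge2$ nodes. Distances are hop distances, $\mathrm{Ball}(v,\rho)$ is a closed ball, and $\mu(S)=|S|/n$ is the weight of $S\subseteq V$. Norms are Euclidean. We write $X\lesssim Y$ if $X\le C\log^C(2+n/\epsilon)\,Y$ for an absolute constant $C$.

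## 2 Decentralized Optimization with Hierarchical Edge Sampling

### 2.1 Problem and Communication Model

The goal is to minimize
$$f(x)=\frac1n\sum_{i\in V}f_i(x)\quad\text{subject to } x\in\Omega .$$

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and node $i$ can query its subgradients. The set $\Omega$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$.*

**Assumption 2.** *The nodes know $G$ and share a random seed. In each round, each edge carries at most one message in each direction. A message is any string of at most $b$ bits. A node designated in advance by the protocol outputs a point of $\Omega$.*

A *$(B,T,Q)$-protocol* uses at most $B$ messages, $T$ rounds and $Q$ subgradient calls in total. Every hop counts as a message. Broadcasting the output to all nodes would add $n-1$ messages and at most $\mathrm{diam}(G)$ rounds. Outside the theorem statements we rescale so that $L=R=1$.

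A *$(k,r,w)$-packing* is a family of $k\ge2$ subsets of $V$, each of weight at least $w>0$, at pairwise distance at least $r\ge1$. Define
$$\Phi(B)=\max_{(k,r,w)\text{-packings}} w\sqrt k\,\min\Big\{1,\frac{rk}{B}\Big\},\qquad \Psi(T)=\max_{(2,r,w)\text{-packings}} w\,\min\Big\{1,\frac rT\Big\}. \tag{1}$$
We will show that the optimal error is essentially
$$\epsilon^*=\Phi(B)+\Psi(T)+Q^{-1/2}. \tag{2}$$

### 2.2 Hierarchical Edge Sampling (HES)

The algorithm takes a target $\epsilon\in(0,1]$. Put $\ell=\lceil\log_2n\rceil+1$, $q=4\ell^2$ and $H=\ell+2$. Let $K$ be the least power of two that is at least $\max\{32,1/\epsilon\}$.

**Carving.** To carve $U\subseteq V$ at an integer scale $s$, repeat the following while $U$ is nonempty. Pick $c\in U$ and the least integer $a\ge0$ with
$$|U\cap \mathrm{Ball}(c,(a+1)s)|\le\big(1+\tfrac1{4\ell}\big)\,|U\cap \mathrm{Ball}(c,as)| .$$
Declare $U\cap\mathrm{Ball}(c,as)$ a *piece* with center $c$, and delete $\mathrm{Ball}(c,(a+1)s)$ from $U$. Since $(1+\frac1{4\ell})^q\ge2^\ell>n$, we have $a<q$. The pieces are more than $s$ apart and cover at least a fraction $1-\frac1{4\ell}$ of the original set.

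**Clusters.** Let $\mathrm{Ball}(o,r_0)$ have the least radius among balls of weight above $1/2$. Put $\rho_j=2^{j+1}r_0$. The *shells* are $A_0=\mathrm{Ball}(o,\rho_0)$ and $A_j=\mathrm{Ball}(o,\rho_j)\setminus\mathrm{Ball}(o,\rho_{j-1})$ for $j\ge1$. At most $\ell$ are nonempty. Discard the shells of weight at most $32q\epsilon$, and let $V'$ be the union of the others.

A retained shell $A_j$ is processed in passes. A pass carves the unprocessed nodes at the largest power of $2q$ not exceeding $\rho_j$. It then carves the union of the pieces at the next lower power, and so on down to scale 1. There are at most $\ell$ scales, so at least three quarters of the nodes survive. The nonempty intersections of the pieces with the set of survivors become clusters, and so does each single survivor. The other nodes go to the next pass. At most $\ell$ passes are needed.

A piece of scale $s$ has diameter below $2qs$, so it lies inside one piece of the preceding scale. The clusters thus form a tree. Its root is $V'$, the children of the root are the retained shells, and its leaves are the singletons. Equal sets at different levels count as different clusters. Each node belongs to at most $H$ non-root clusters.

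A *layer* is one of the following: a single shell, the clusters of one scale in one pass, or the singletons of one pass (which are assigned scale 1). There are $\mathcal O(\ell^3)$ layers.

**Sampling rates.** Split each layer into at most $\ell$ *buckets* by weight, using intervals $[w,2w)$ with $w=2^u/n$. For a cluster $C$ in a bucket of $k$ clusters, let
$$a=\frac{w\sqrt k}{\epsilon},\qquad N^0_C=\text{the largest number }2^u,\ u\in\mathbb Z,\text{ not exceeding }\min\{a,a^2\}. \tag{3}$$
Let $N_C$ be the minimum of $N^0$ over $C$ and its non-root ancestors. Set $p_C=N_C/K\le1$, and set $p=1$ at the root.

In iteration $t$, each child $D$ of a cluster $C$ has an independent coin $\xi_D^t\sim\mathrm{Bernoulli}(p_D/p_C)$. A cluster is *active* if its coin and those of all its non-root ancestors equal 1. Thus $C$ is active with probability $p_C$.

**Gradient estimator.** Node $i\in V'$ works with the Moreau envelope
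$$\tilde f_i(x)=\min_y\Big\{f_i(y)+\frac{\beta_i}2\|y-x\|^2\Big\},\qquad \frac1{\beta_i}=\epsilon+\frac1\epsilon\sum_{C\ni i,\ N_C\ge1}\frac{\mu(C)}{N_C^2}. \tag{4}$$
Here and below, sums over clusters exclude the root. The envelope is convex, 1-Lipschitz and $\beta_i$-smooth, and $0\le f_i-\tilde f_i\le1/(2\beta_i)$.

At a query point $x_t$, leaf $i$ produces an estimate $\hat g_i^t$ of $\frac1n\nabla\tilde f_i(x_t)$, described in Section 2.3. Every non-root cluster $D$ keeps a memory $h_D$. For each internal cluster, define
$$\hat g_C^t=\sum_{D\text{ child of }C}\Big[h_D^t+\xi_D^t\,\frac{p_C}{p_D}\,(\hat g_D^t-h_D^t)\Big]. \tag{5}$$
Only active clusters evaluate their estimates.

Let $\lambda$ be the largest power of two not exceeding $1/(4H)$, and put
$$\alpha_m=\frac1{m(m+1)},\qquad \omega=\sum_{t=1}^K\frac1t,\qquad \tau=\frac{2\omega}K,\qquad \eta=\frac{\lambda}{256H\omega\epsilon K}.$$

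> **Algorithm 1** Hierarchical Edge Sampling (**HES**)
>
> **Initialize:** $\hat x=0$.
>
> **Repeat** for $\lceil\log_2(2/\epsilon)\rceil$ stages:
>
> 1. Set $z_0=\hat x$, $y_t=\hat x$ for all $t\le0$, and $h_D^1=0$ for all $D$.
> 2. For $t=1,\dots,K$:
>    - Query: $u_t=\sum_{m\ge1}\alpha_my_{t-m}$ and $x_t=(1-\tau)u_t+\tau z_{t-1}$.
>    - Combine: compute $\hat g^t=\hat g^t_{\rm root}$ by (5).
>    - Remember: $h_D^{t+1}=h_D^t+\lambda(\hat g_D^t-h_D^t)$ for active $D$. Other memories are unchanged.
>    - Adapt: $z_t=\Pi_\Omega(z_{t-1}-\eta\hat g^t)$ and $y_t=(1-\tau)u_t+\tau z_t$.
> 3. Set $\hat x=\frac1K\sum_{t=1}^Ky_t$.
>
> **Output:** $\hat x$ at node $o$.

**Remark:** Two choices matter most. (1) A memory refreshed with probability $p$ is about $1/p$ iterations old. Bounding its error through consecutive gradient differences loses a factor $1/p^2$. The weights $\alpha_m$ control all lags at once and lose only $1/p$. (2) The damping $\lambda$ stops the variance from being multiplied at each level of the tree.

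### 2.3 Node-Wise Implementation of HES

The root and the shells are hosted at $o$, a carved cluster at its center, and a singleton at its node. Each host reaches the hosts of its children through a fixed shortest-path tree. The path to a child of scale $s$ has length at most $2q^2s$.

An active host sends $x_t$ to its active children. It collects the two sums $\sum(\hat g_D^t-h_D^t)$ and $\sum\frac{p_C}{p_D}(\hat g_D^t-h_D^t)$ over them, with partial sums added along the way. These suffice to evaluate (5) and to maintain $\sum_Dh_D$.

An active leaf $i$ starts from $\gamma_0=0$ and computes, as far as needed,
$$\gamma_u=\frac{(u-1)\gamma_{u-1}+s_u}u,\qquad s_u\in\partial f_i(x_t-\gamma_{u-1}/\beta_i).$$
Let $k_i=\lceil1/(n\epsilon^2N_i)\rceil$ and $J=\log_2(16K^2)$. With independent $\theta_j\sim\mathrm{Bernoulli}(2^{-j})$, the leaf returns
$$\hat g_i^t=\frac1n\Big[\gamma_{k_i}+\sum_{j=1}^J2^j\theta_j\big(\gamma_{2^jk_i}-\gamma_{2^{j-1}k_i}\big)\Big]. \tag{6}$$

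The transmitted copy of $x_t$ and the outputs (6) are rounded to $\mathcal O(\log(ndK))$ binary places, as specified in Lemma 7. Since $\lambda$ and all $p_C$ are powers of two, the aggregation is then exact, and each iteration adds $\lesssim1$ bits per coordinate. Every message is therefore one vector with $\lesssim1/\epsilon+\log d$ bits per coordinate.

## 3 Convergence Analysis

### 3.1 Convergence Rate

**Theorem 1.** *For every connected graph, every dimension and all $B,T,Q\ge1$, HES yields a $(B,T,Q)$-protocol such that, with probability at least $2/3$,*
$$f(\hat x)-\min_\Omega f\le C\log^C(2+n/\epsilon^*)\cdot LR\,\Big(\Phi(B)+\Psi(T)+\frac1{\sqrt Q}\Big).$$
*Here $C$ is an absolute constant. The communication schedule does not depend on the functions.*

Proof: See Supplementary Material A and B.

### 3.2 Convergence Comparison

We compare HES with every protocol that has the same budgets.

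**Theorem 2.** *There are an absolute constant $c>0$ and a fixed polynomial with the following property. Let $G$ be any connected graph, let $B,T,Q,b\ge1$ and $d\ge\mathrm{poly}(n,B,T,Q)\log(2b)$, and let $\Omega$ be the ball of radius $R$. For every $(B,T,Q)$-protocol there is an instance on which, with probability greater than $1/3$,*
$$f(\hat x)-\min_\Omega f\ge c\,LR\,\Big(\Phi(B)+\Psi(T)+\frac1{\sqrt Q}\Big).$$
*The first two terms remain even if each node knows its own function completely.*

Proof: See Supplementary Material C.

The required dimension is only logarithmic in $b$, so messages of any length polynomial in $d$ are covered, including those of HES. Data-dependent schedules, nonlinear encodings and signaling by silence therefore gain at most logarithmic factors.

### 3.3 Acceleration of Edge Sampling on Standard Graphs

Let $\Gamma(G)=\max rwk^{3/2}$ over all packings.

**Corollary 3.**

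1. *For $B\ge2n$ we have $\Phi(B)=\Gamma(G)/B$. Moreover, $\sqrt n\le\Gamma(G)\le\sqrt{2n\,\mathrm{diam}(G)}$.*
2. *On a path, $\Phi(B)=\Theta(\min\{1,n/B\})$.*
3. *On a complete graph, $\Phi(B)=\Theta(\min\{B^{-1/2},\sqrt n/B\})$ and $\Psi(T)=\Theta(1/T)$.*
4. *On a grid with equal sides and fixed dimension $\nu\ge2$, $\Psi(T)=\Theta(\min\{1,n^{1/\nu}/T\})$ and*
$$\Phi(B)=\begin{cases}\Theta\big((n^{1/\nu}/B)^{\nu/(2\nu-2)}\big), & n^{1/\nu}\le B\le n,\\ \Theta(\sqrt n/B), & B\ge n.\end{cases}$$

Proof: Every packing has $w\le1/k$. The nodes at distance less than $r/2$ from its sets form $k$ disjoint regions. This gives $rk\le2n$ in general and $r=\mathcal O((n/k)^{1/\nu})$ on a grid. Substituting in (1) gives the upper bounds. For the lower bounds use, respectively, all singletons, the outer thirds of the path, $k$ nearly equal sets, and $k$ separated boxes of weight $\Omega(1/k)$. Then optimize over $2\le k\le n$. ∎

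On the complete graph with $B\ge n$, DDA-ES guarantees error $\tilde{\mathcal O}(\sqrt{n/B})$, whereas the optimum is $\tilde\Theta(\sqrt n/B)$. A planar grid attains this same optimum. It does so in the optimal number of rounds, while the whole network sends only polylogarithmically many messages per round on average.

## 4 Conclusion

Unbiased edge sampling at the rates (3) is simultaneously optimal in messages, rounds and subgradient calls on every network, up to logarithmic factors. We have not optimized those factors. The result concerns Euclidean problems on a known graph, and the lower bound requires high dimension. General norms and fixed dimension are not settled here.

## Supplementary Material

### A. The Cost of HES

Throughout this part, $B,T>0$ are real numbers with $\Phi(B)\le\epsilon$ and $\Psi(T)\le\epsilon$.

**Lemma 4.** *Let $X=\min\{B,T\}$. Every retained shell satisfies $\rho_j\le X$ and $\rho_j\mu(A_j)/\epsilon\le32qX$.*

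Proof: Since $\Psi(B)\le\Phi(B)$, we have $\Psi(X)\le\epsilon$. A retained shell has weight above $32q\epsilon$, so it suffices to show
$$\mu(A_j)\min\{1,\rho_j/X\}\le32q\,\Psi(X).$$
For $j\ge1$, use the pair $A_j$ and $\mathrm{Ball}(o,r_0)$. They are at least $\rho_j/4$ apart, and the ball is the heavier one.

For $j=0$ and $r_0<q$, split $V$ into two sets of weight at least $1/3$, with $r=1$.

For $j=0$ and $r_0\ge q$, carve $V$ at scale $s=\lfloor r_0/q\rfloor\ge\rho_0/(4q)$. Each piece lies in a ball of radius below $r_0$, so it has weight at most $1/2$. The pieces have total weight at least $3/4$. Adding them one at a time to the lighter of two sets gives a $(2,s,1/8)$-packing. ∎

**Lemma 5.** *Let $s_C$ denote the scale of a cluster below the shells. Then*
$$\sum_Cs_CN_C\lesssim B,\qquad \sum_{i\in V'}N_i\le\epsilon^{-2},\qquad \sigma^2:=\sum_C\frac{\mu(C)^2}{\max\{N_C,N_C^2\}}\lesssim\epsilon^2,$$
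*where the first sum omits the shells.*

Proof: Consider a bucket with parameters $k,w,a$ and scale $s$ in shell $A_j$. Its clusters are at least $s$ apart, and $s\le\rho_j\le B$. We bound $sk\min\{a,a^2\}$ in four cases.

- If $kw\le6\epsilon$, then $ska^2=s(kw/\epsilon)^2\le36B$.
- If $k=1$, then $sa\le32qB$ by Lemma 4.
- If $k\ge2$ and $a>1$, the bucket is a packing. Hence $a\min\{1,sk/B\}\le1$, which gives $ska\le B$.
- If $kw>6\epsilon$ and $a\le1$, put $k'=\lfloor(kw/(4\epsilon))^2\rfloor\in[2,k]$. Merge the clusters into $k'$ sets of weight at least $w'=kw/(2k')$. This packing has $w'\sqrt{k'}\ge2\epsilon$, so $sk'\le B/2$. Hence $ska^2\le32sk'\le16B$.

There are $\mathcal O(\ell^4)$ buckets, which proves the first bound. The singleton buckets partition $V'$, and each contributes at most $ka^2=(kw/\epsilon)^2$ to $\sum_i N_i$. This proves the second.

With $N^0$ in place of $N$, a bucket contributes at most $k(2w)^2/(a^2/4)=16\epsilon^2$ to $\sigma^2$. Now charge each cluster $D$ to a cluster $C$, either $D$ or an ancestor, with $N_D=N_C^0$. At each depth, the clusters charged to $C$ are disjoint subsets of $C$. Their squared weights therefore sum to at most $\mu(C)^2$. Passing from $N^0$ to $N$ costs at most a factor $H$. ∎

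**Lemma 6.** *In expectation, HES uses $\lesssim B$ messages, $\lesssim T$ rounds and $\lesssim\epsilon^{-2}$ subgradient calls.*

Proof: There are $\lesssim1$ stages, and in each stage $C$ is active $N_C$ times in expectation. An activation below the shells costs at most $6q^2s_C$ messages. An evaluation of (6) costs at most $(J+1)k_i$ calls in expectation, and $\sum_iN_ik_i\le\epsilon^{-2}+\sum_iN_i$. Lemma 5 now bounds messages and calls.

For the rounds, we first show that a node $v$ lies on at most $q$ of the routing trees of one carved layer. Suppose $v$ lies on the tree of a piece with center $c$ and radius $as$. Put $\delta=as-\mathrm{dist}(c,v)\in[0,qs)$. The tree consists of shortest paths from $c$ to members of the piece, so some member is within distance $\delta$ of $v$. After this piece is carved, all remaining nodes are farther than $\delta+s$ from $v$. Thus $\delta$ increases by more than $s$ from one such piece to the next, which proves the claim.

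Each edge therefore carries $\lesssim1$ vectors per iteration, and queuing delays each hop by $\lesssim1$ rounds. Routes from the root to the leaves of $A_j$ have length $\lesssim\rho_j$. An iteration thus takes $\lesssim\sum_{A_j\text{ active}}\rho_j$ rounds. Over a stage, the expectation of this sum is at most $\sum_j\rho_j\mu(A_j)/\epsilon\lesssim T$ by Lemma 4, where $j$ ranges over retained shells. ∎

### B. Proof of Theorem 1

Fix one stage. For the analysis, draw all coins and define all estimates (5) and (6), including those of inactive clusters. Let
$$F_C=\frac1n\sum_{i\in C}\tilde f_i,\qquad \beta(C)=\frac1n\sum_{i\in C}\beta_i,\qquad g_C^t=\nabla F_C(x_t).$$
Let $\bar g_C^t$ be the expectation of $\hat g_C^t$ given the preceding iterations. We omit the subscript at the root. By (4),
$$\beta(V')\le1/\epsilon,\qquad \beta(C)\le\epsilon N_C^2\quad\text{whenever }N_C\ge1. \tag{7}$$

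**Lemma 7.** *The conditional variance of $\hat g_i^t$ is at most $50J/(n^2k_i)$. For every cluster, $\|\bar g_C^t-g_C^t\|\le\mu(C)/K$.*

Proof: First ignore rounding. The vector $\gamma=\nabla\tilde f_i(x_t)$ belongs to $\partial f_i(x_t-\gamma/\beta_i)$. Monotonicity of $\partial f_i$ gives $\langle s_u-\gamma,\gamma_{u-1}-\gamma\rangle\le0$. Therefore
$$u^2\|\gamma_u-\gamma\|^2\le(u-1)^2\|\gamma_{u-1}-\gamma\|^2+4,$$
and $\|\gamma_u-\gamma\|\le2/\sqrt u$. The bracket in (6) has mean $\gamma_{2^Jk_i}$, so its bias is at most $1/(2K)$. Each of its $J$ random terms has variance at most $4(1+\sqrt2)^2/k_i\le24/k_i$.

Round $x_t$ to within $\epsilon/(4K)$, and round $\hat g_i^t$ to within $\frac1n\min\{1/(4K),k_i^{-1/2}\}$. As $\beta_i\le1/\epsilon$, the bias of $n\hat g_i^t$ is then at most $1/K$, and its variance is at most $(48J+2)/k_i$. Since $N_i\ge1/(2n^2)$, the precision stated in Section 2.3 suffices. Finally, (5) gives $\bar g_C^t=\sum_{i\in C}\bar g_i^t$. ∎

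Write $\Delta_C(y,x)=F_C(y)-F_C(x)-\langle\nabla F_C(x),y-x\rangle$, and define
$$\mathcal E_C=\mathbb E\sum_{t=1}^K\Big[\Delta_C(y_t,x_t)+\sum_{m\ge1}\alpha_m\Delta_C(y_{t-m},x_t)\Big].$$
This quantity is nonnegative and additive over nodes, so $\sum_C\mathcal E_C\le H\mathcal E$. Convexity and smoothness give $\|\nabla F_C(x)-\nabla F_C(y)\|^2\le2\beta(C)\Delta_C(y,x)$. Comparing both $g_C^t$ and $g_C^{t-m}$ with $\nabla F_C(y_{t-m})$, we obtain
$$\mathbb E\sum_{t=1}^K\sum_{m=1}^{t-1}\alpha_m\|g_C^t-g_C^{t-m}\|^2\le4\beta(C)\,\mathcal E_C. \tag{8}$$

**Lemma 8.**
$$\mathbb E\sum_{t=1}^K\|\hat g^t-\bar g^t\|^2\le\frac{64K^2}\lambda\big(\sigma^2+\epsilon H\mathcal E\big)+100JK^2\epsilon^2 .$$

Proof: Put
$$X_C=\mathbb E\sum_t\|\hat g_C^t-\bar g_C^t\|^2,\quad Y_C=\mathbb E\sum_t\|h_C^t-\bar g_C^t\|^2,\quad Y=\sum_C\frac{Y_C}{p_C},\quad W=\sum_{i\in V'}\frac{X_i}{p_i}.$$
Lemma 7 and the choice of $k_i$ give $W\le50JK^2\epsilon^2$.

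*Sampling noise.* The summands of (5) are conditionally independent, so
$$\frac{X_C}{p_C}\le\sum_{D\text{ child of }C}\frac{X_D+Y_D}{p_D}.$$
Unrolling this down the tree gives
$$X_{\rm root}\le Y+W,\qquad \sum_C\frac{X_C}{p_C}\le(H-1)Y+HW. \tag{9}$$

*Memory noise.* Fix a non-root cluster $C$ and put $\kappa=\lambda p_C$. Given the past, whether $C$ is active is independent of $\hat g_C^t$. Hence
$$h_C^{t+1}=(1-\kappa)h_C^t+\kappa\bar g_C^t+\zeta^t,$$
where the $\zeta^t$ are martingale differences with $\sum_t\mathbb E\|\zeta^t\|^2\le\lambda^2p_C(X_C+Y_C)$. For a sequence $v$, define
$$\mathrm{lag}_t(v)=v^t-\sum_{m=1}^{t-1}\kappa(1-\kappa)^{m-1}v^{t-m},\qquad Z_C=\mathbb E\sum_t\|\mathrm{lag}_t(\bar g_C)\|^2 .$$
Then $h_C^t-\bar g_C^t=-\mathrm{lag}_t(\bar g_C)+\sum_{u<t}(1-\kappa)^{t-1-u}\zeta^u$. Orthogonality of martingale differences gives
$$Y_C\le2Z_C+2\lambda(X_C+Y_C).$$
Put $Z=\sum_CZ_C/p_C$. By (9), $Y\le2Z+2\lambda H(Y+W)$. Since $\lambda H\le1/4$, we get $Y\le4Z+W$ and
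$$X_{\rm root}\le4Z+2W. \tag{10}$$

*Staleness.* If $N_C<1$, use $\|\bar g_C^t\|\le2\mu(C)$ to get $Z_C/p_C\le16K^2\mu(C)^2/N_C$.

Suppose $N_C\ge1$. Jensen's inequality gives
$$\|\mathrm{lag}_t(g_C)\|^2\le(1-\kappa)^{t-1}\mu(C)^2+\sum_{m=1}^{t-1}\kappa(1-\kappa)^{m-1}\|g_C^t-g_C^{t-m}\|^2 .$$
The number $\binom{m+1}2\kappa^2(1-\kappa)^{m-1}$ is a binomial probability, so it is at most 1. Equivalently, $\kappa(1-\kappa)^{m-1}\le2\alpha_m/\kappa$. Lemma 7 also gives $\|\mathrm{lag}_t(\bar g_C-g_C)\|\le2\mu(C)/K$. With (8) and then (7),
$$\frac{Z_C}{p_C}\le\frac{10\mu(C)^2+16\beta(C)\mathcal E_C}{\lambda p_C^2}\le\frac{16K^2}\lambda\Big(\frac{\mu(C)^2}{N_C^2}+\epsilon\,\mathcal E_C\Big).$$
Summing over both kinds of cluster gives $Z\le16K^2(\sigma^2+\epsilon H\mathcal E)/\lambda$. Substitute this in (10). ∎

**Lemma 9.** *The output of HES satisfies $\mathbb Ef(\hat x)-\min_\Omega f\lesssim\epsilon$.*

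Proof: Let $x^*$ minimize $F$ on $\Omega$, and put $\delta_t=F(y_t)-F(x^*)\ge0$. Evaluate the tangent plane of $F$ at $x_t$ at the convex combination that defines $y_t$. This gives
$$\delta_t\le(1-\tau)\sum_m\alpha_m\big[\delta_{t-m}-\Delta(y_{t-m},x_t)\big]+\Delta(y_t,x_t)+\tau\langle g^t,z_t-x^*\rangle .$$
The projection inequality and Young's inequality give
$$\begin{aligned}\langle g^t,z_t-x^*\rangle\le{}&\frac{\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2}{2\eta}-\frac{\|z_t-z_{t-1}\|^2}{4\eta}\\&+\eta\|\hat g^t-g^t\|^2+\langle g^t-\hat g^t,z_{t-1}-x^*\rangle .\end{aligned}$$
By Lemma 7, the last term has expectation at most $2/K$.

Our parameters satisfy $\tau\le1/2$ and $\tau\eta=\lambda/(128H\epsilon K^2)\le\epsilon/3$. Since $y_t-x_t=\tau(z_t-z_{t-1})$, (7) implies
$$\frac{\tau}{4\eta}\|z_t-z_{t-1}\|^2\ge\frac32\Delta(y_t,x_t).$$
Also, $\sum_{m\ge t}\alpha_m=1/t$ implies $\sum_t\sum_m\alpha_m\delta_{t-m}\le\sum_t\delta_t+\omega\delta_0$. Summing over $t=1,\dots,K$ therefore yields
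$$\tau\sum_t\mathbb E\delta_t+\frac{\mathcal E}2\le\omega\,\mathbb E\delta_0+\frac{2\tau}\eta+2\tau+\tau\eta\Big(X_{\rm root}+\frac1K\Big).$$
Insert Lemma 8. The coefficient of $\mathcal E$ on the right is exactly $1/2$, so $\mathcal E$ cancels. Dividing by $\tau K=2\omega$ gives
$$\frac1K\sum_t\mathbb E\delta_t\le\frac{\mathbb E\delta_0}2+\frac2{\eta K}+\frac2K+\eta K\Big(\frac{64\sigma^2}\lambda+100J\epsilon^2+\frac1{K^3}\Big).$$
We have $\eta K\le1/\epsilon$, $1/(\eta K)\lesssim\epsilon$ and $\sigma^2\lesssim\epsilon^2$. By convexity, each stage halves the expected gap in $F$, up to an additive term $\lesssim\epsilon$. The initial gap is at most 1, so the final gap is $\lesssim\epsilon$.

Smoothing changes the gap by at most $\frac1n\sum_i\frac1{2\beta_i}\le\epsilon+\sigma^2/\epsilon\lesssim\epsilon$. The discarded shells change it by at most $2\mu(V\setminus V')\le64q\ell\epsilon$. ∎

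**Proof of Theorem 1.** Let $P=C'\log^{C'}(2+n/\epsilon^*)$ with a large absolute constant $C'$, and put $\epsilon=P\epsilon^*$. If $\epsilon>1$, output $0$.

Otherwise, (1) gives $\Phi(B/P)\le\epsilon$ and $\Psi(T/P)\le\epsilon$, and (2) gives $\epsilon^{-2}\le Q/P^2$. Apply Lemma 6 with $B/P$ and $T/P$. The expected costs of HES are then at most $B/12$, $T/12$ and $Q/12$. The costs depend only on the shared seed, so the nodes can check them in advance and output $0$ if a budget would be exceeded. Markov's inequality, applied to the three costs and to Lemma 9, bounds the total failure probability by $4/12$. ∎

### C. Proof of Theorem 2

Fix a $(k,r,w)$-packing $S_1,\dots,S_k$, with $r$ an integer, and put $\kappa=\lfloor k/2\rfloor$. We call $S_1,\dots,S_{2\kappa}$ the *groups*. We first give a communication problem that forces repeated searches among the groups. We then encode it by convex functions.

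#### C.1 Pointer Chasing with Hidden Owners

There are $m\ge2$ levels. Groups $1,\dots,\kappa$ are the *candidates* for odd levels, and the other groups are the candidates for even levels. All nodes of group $g$ hold the same table $X_g$. It has a cell $(j,a)$ for every level $j$ at which $g$ is a candidate and every $a\in[N]$. A cell contains a symbol of $[2N]$, and symbols above $N$ are *blank*. Other nodes have no input.

The *exploration* starts from $v_0=1$. At level $j$ it reads the $\kappa$ cells $(j,v_{j-1})$. If exactly one is nonblank, its group is the *owner* $o_j$ and its content is the pointer $v_j$. Otherwise the exploration stops. The input is *legal* if all $m$ levels are completed.

Let $\mathbb P_0$ be the uniform distribution on inputs, and let $\mathbb P=\mathbb P_0(\,\cdot\mid\text{legal})$. We have $\mathbb P_0(\text{legal})=(\kappa2^{-\kappa})^m\ge2^{-km}$. Under $\mathbb P$, the owners are independent and uniform among the candidates.

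**Lemma 10.** *Consider a deterministic protocol with at most $B$ messages of at most $b$ bits and $T$ rounds, which outputs lists $Y_1,\dots,Y_m\subseteq[N]$ of size at most $s$. Suppose that*
$$B<(m-1)r\kappa/40\qquad\text{or}\qquad T<(m-1)r .$$
*If $N=(2^{km}nTbs)^{C}$ for a large absolute constant $C$, then $\mathbb P(v_j\in Y_j\text{ for all }j)\le1/4$.*

Proof: Put $\zeta=2^{-km}/(400k^2(T+2))$ and $\delta=\zeta/(km)$. Treat the output as an extra message in round $T+1$. Everything one group sends in one round, including the pattern of silence, is described by $\Lambda=n^2(b+1)+ms\log_2(N+1)$ bits.

*Step 1: Refining the transcript.* For each group we maintain a set $\mathcal R_g$ of possible tables and a set of *fixed* cells, on which all tables in $\mathcal R_g$ agree. The other cells are *free*. Initially $\mathcal R_g$ contains all tables and all cells are free. We keep $\mathcal R_g$ *dense*: every assignment to a set $I$ of free cells has frequency at most $(2^\delta/(2N))^{|I|}$ in $\mathcal R_g$.

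In each round, before messages are delivered, the groups take one *step* each, in order. In its step, group $g$ first restricts $\mathcal R_g$ to the tables that would produce its actual messages of this round, given what it has received. It then partitions the resulting class greedily:

- Take a maximal set $I$ of free cells, possibly empty, on which some assignment has frequency at least $(2^\delta/(2N))^{|I|}$ among the remaining tables.
- Remove the tables with that assignment as one part, and repeat.

Ties are broken by a fixed rule. The part containing $X_g$ becomes $\mathcal R_g$, and its set $I$ becomes fixed. By maximality, the new $\mathcal R_g$ is dense.

This bookkeeping depends only on $X_g$ and the messages received by group $g$. Call the record of all steps so far the *history*. It determines all messages sent so far. By induction, the inputs with a given history form the product $\prod_g\mathcal R_g$.

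Consider the quantity $\log_2\big((2N)^{\#\text{free cells}}/|\mathcal R_g|\big)$, which is nonnegative and starts at 0. Under $\mathbb P_0$, the restriction increases it by at most $\Lambda$ in expectation. The greedy partition changes it by at most $\log_2(1/u)-\delta|I|$. Here $u$ is the fraction of the class that remained just before the part containing $X_g$ was removed, and
$$\mathbb E_0\log_2(1/u)\le\int_0^1\log_2(1/x)\,dx<2 .$$
So a group fixes at most $(T+1)(\Lambda+2)/\delta$ cells in expectation. Except with $\mathbb P_0$-probability $\zeta$, every group fixes at most
$$P=k(T+1)(\Lambda+2)/(\delta\zeta)$$
cells.

*Step 2: A pointer must travel before it is used.* At the start of round $t\le T+2$, begin at $v_0$ and follow pointers for as long as exactly one candidate has a fixed nonblank cell at the current position. If this stops at a position $(j,a)$ with $j\le m$, call that position the *frontier*. It is determined by the history.

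We attach a list $\mathcal L_t$ to the frontier. For each candidate $g$ of level $j+1$ and each $\rho\in\{0,\dots,r-1\}$, consider the following *isolated run*. From round $t$ onward, the nodes within distance $\rho$ of $S_g$ continue the protocol, and $g$ continues its bookkeeping, but no message arrives from outside. Take the set of fixed cells of $g$ at the last moment when its size is at most $P$. Put $a'$ in $\mathcal L_t$ whenever $(j+1,a')$ belongs to this set. If $j=m$ there are no such runs. If $t=T+2$, also add the output list $Y_j$.

The list has at most $krP+s$ elements. An isolated region contains no other group. Hence $\mathcal L_t$ depends only on the history and on the tables of the candidates of level $j+1$. Given the history, it is independent under $\mathbb P_0$ of the tables of the candidates of level $j$.

Call an input *exceptional* if some group fixes more than $P$ cells, or if for some $t$ a free frontier cell has its content in $\mathcal L_t$. By density, a free cell takes any given value with probability at most $1/N$. Our choice of $N$ gives
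$$\mathbb P_0(\text{exceptional})\le\zeta+\frac{(T+2)k(krP+s)}N\le2\zeta,$$
and therefore $\mathbb P(\text{exceptional})\le0.01$.

Take a legal, nonexceptional input on which the protocol succeeds. Let $t_j$ be the round in which $o_j$ fixes its cell $(j,v_{j-1})$, with $t_j=\infty$ if it never does, and let $t_0=0$. We show by induction that these times are finite and increasing.

Suppose $t_0<\dots<t_{j-1}<t_j$, which is true for $j=1$. At the start of round $t=\min\{t_j,T+2\}$, the frontier is $(j,v_{j-1})$ and the owner's cell is free. Thus $v_j\notin\mathcal L_t$. Since $v_j\in Y_j$, the time $t_j$ must be finite.

Now suppose $j<m$ and a candidate $g$ fixes $(j+1,v_j)$ in round $t'$. As $v_j\notin\mathcal L_{t_j}$, the messages received by $g$ before round $t'$ differ from those in each of its isolated runs started at $t_j$. This has two consequences.

- (a) For every $\rho<r$, a node at distance exactly $\rho$ from $S_g$ receives a message in one of the rounds $t_j,\dots,t'-1$.
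- (b) We have $t'\ge t_j+r$, because a difference from the run with $\rho=r-1$ needs $r$ rounds to reach $S_g$.

In particular $t_{j+1}\ge t_j+r$, which completes the induction. Since $t_1\ge1$ and $t_m\le T+1$, success on a nonexceptional input forces $T\ge(m-1)r$. This proves the lemma under the hypothesis on $T$.

*Step 3: The owner must be searched for.* Call level $j$ *slow* if its owner never fixes $(j,v_{j-1})$, or if at least $\lfloor\kappa/10\rfloor$ other candidates fix their cells $(j,v_{j-1})$ before the owner does. We claim that each level is slow with $\mathbb P$-probability at least $0.89$.

For a given history, consider the *ideal* distribution in which the fixed cells keep their values and the free cells are independent and uniform. The exploration reads at most $km$ cells. By density, each of its outcomes has conditional $\mathbb P_0$-probability at most $2^{\delta km}$ times its ideal probability. The two laws of the exploration are therefore within total variation distance $2^\zeta-1\le\zeta$.

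On legal inputs, let $U_e$ be the set of candidates whose cell $(j,v_{j-1})$ is free after step $e$. Put $W_e=1/|U_e|$ if $o_j\in U_e$, and $W_e=0$ otherwise. Let $u_0=\kappa-\lfloor\kappa/10\rfloor$, and let $I_e$ indicate that the input is legal and $|U_e|>u_0$.

When $I_e=1$, let $g'$ be the first member of $U_e$ that does not take step $e+1$. Then $g'\in U_{e+1}$ as well. On legal inputs, both $I_e$ and $g'$ are determined by $v_{j-1}$ and the history at step $e$.

Under an ideal distribution, exchanging the contents of two free cells at position $(j,v_{j-1})$ preserves probability, legality and all pointers. So if the owner's cell is free, the owner is uniform among the candidates whose cell is free. Using the ideal distributions at steps $e$ and $e+1$, we find that both $\mathbb E_0[I_eW_e]$ and $\mathbb E_0[I_eW_{e+1}]$ are within $2\zeta$ of $\mathbb E_0[I_e\mathbf 1\{o_j=g'\}]$. Hence
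$$\big|\mathbb E_0[I_e(W_{e+1}-W_e)]\big|\le4\zeta .$$

Let $e^*$ be the first index $e\ge0$ with $|U_e|=u_0$, or the last step if there is none. The set $U_e$ loses at most one member per step, and there are at most $k(T+1)$ steps. Since $W_0=1/\kappa$, summing over the steps and conditioning on legality gives
$$\mathbb P(o_j\in U_{e^*})\ge u_0\,\mathbb EW_{e^*}\ge\frac{u_0}\kappa-4\zeta k^2(T+1)2^{km}\ge0.89 .$$
If $o_j\in U_{e^*}$, then level $j$ is slow. This proves the claim.

*Step 4: Counting messages.* By Markov's inequality, at least half of the levels $2,\dots,m$ are slow, except with probability $0.22$.

On a successful nonexceptional input, consider a slow level $j\ge2$. More than $\kappa/10$ groups, counting the owner, fix $(j,v_{j-1})$ by round $t_j$. Apply (a) to each of them, for all $\rho<r/2$. The neighborhoods involved are disjoint, so at least $r\kappa/20$ messages are sent in rounds $t_{j-1},\dots,t_j-1$. These time intervals are disjoint for different $j$. If half of the levels $2,\dots,m$ are slow, at least $(m-1)r\kappa/40$ messages are sent.

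Under the hypothesis on $B$, the success probability is therefore at most $0.22+0.01<1/4$. ∎

#### C.2 Encoding by Convex Functions

Take $M=3k^2$ independent inputs $X^1,\dots,X^M$ with law $\mathbb P$, which we call *chains*. Write $v_j^c$ and $o_j^c$ for the pointers and owners of chain $c$. Put $A=(mM)^{-1/2}$, $\theta=A^2/8$ and $s=8mM$, and choose $N$ as in Lemma 10.

Fix unit vectors $u_1,\dots,u_N\in\mathbb R^{d_0}$ with $|\langle u_a,u_{a'}\rangle|\le\theta$ for $a\ne a'$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d_0=\mathcal O(\theta^{-2}\log N)$. Split the variable $x$ into blocks $x_{c,j}\in\mathbb R^{d_0}$, for $c\in[M]$ and $j\in[m]$. Any further coordinates are unused.

Set $\psi_{c,j,a}(x)=\langle u_a,x_{c,j}\rangle$ for $j\ge1$, and $\psi_{c,0,a}=A\,\mathbf 1\{a=1\}$. For a candidate $g$ of level $j$, define
$$\phi_{g,c,j}(x)=\max\Big\{0,\ \max_{a:\,X_g^c(j,a)\le N}\big[\psi_{c,j-1,a}(x)-\psi_{c,j,X_g^c(j,a)}(x)-2\theta A\big]\Big\}.$$
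Every node $i$ of group $g$ receives
$$f_i(x)=\frac12\Big(\sum_{c,j}\phi_{g,c,j}(x)^2\Big)^{1/2},$$
and all other nodes receive $0$.

Each $\phi_{g,c,j}$ is convex and nonnegative. It is 1-Lipschitz in each of the at most two blocks on which it depends. Hence $f_i$ is convex and 1-Lipschitz for all tables, legal or not. It depends only on the tables of its own group.

On legal inputs, the point with blocks $x_{c,j}=Au_{v_j^c}$ has norm 1 and makes every $\phi$ vanish. Indeed, at $a=v_{j-1}^c$ only the owner has a nonblank cell, and there both $\psi$ terms equal $A$. At any other $a$, the first term is at most $\theta A$ and the second is at least $-\theta A$. So $\min_\Omega f=0$.

From an output $\hat x$, form the lists $Y_j^c=\{a:\langle u_a,\hat x_{c,j}\rangle\ge A/2\}$. A list of size $y$ satisfies $yA/2\le\|\sum_{a\in Y_j^c}u_a\|\le\sqrt{y+\theta y^2}$, so $y\le s$. Call chain $c$ *found* if $v_j^c\in Y_j^c$ for all $j$.

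Suppose $m$ satisfies one of the two hypotheses of Lemma 10. Fixing the protocol's randomness and the other chains shows that each chain is found with probability at most $1/4$. So with probability at least $1/2$, at least $M/2$ chains are not found. For such a chain, telescoping up to a level $j$ with $v_j^c\notin Y_j^c$ gives
$$\sum_j\phi_{o_j^c,c,j}(\hat x)\ge\frac A2-2\theta Am\ge\frac A4 .$$

By Chebyshev's inequality, every group owns at most $2mM/\kappa$ of the pairs $(c,j)$, except with probability $2\kappa^2/(mM)\le1/12$. Apply the Cauchy–Schwarz inequality to the pairs owned by each group. With probability at least $5/12$,
$$f(\hat x)\ge\frac w2\cdot\frac{MA/8}{\sqrt{2mM/\kappa}}\ge\frac{w\sqrt\kappa}{23\,m}. \tag{11}$$
By averaging, (11) holds with at least this probability on some fixed instance.

#### C.3 Choice of Parameters

Take a packing that attains $\Phi(B)$, and let $m=\lfloor40B/(r\kappa)\rfloor+2$. Since $\kappa\ge k/3$, we have $m\le122\max\{1,B/(rk)\}$. Then (11) is at least a constant times $\Phi(B)$.

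Take a packing that attains $\Psi(T)$, and let $m=\lfloor T/r\rfloor+2\le3\max\{1,T/r\}$. Then (11) is at least a constant times $\Psi(T)$.

Both constructions use dimension $mMd_0\le\mathrm{poly}(n,B,T)\log(2b)$, and neither restricts local computation.

Finally, give all nodes the same function and use the classical oracle bound [Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017]. It states that, in dimension $\mathrm{poly}(Q)$, every randomized method with $Q$ first-order queries has error at least a constant times $Q^{-1/2}$, with probability at least $1/2$, on some convex 1-Lipschitz function over the unit ball.

The largest of the three terms in (2) is at least $\epsilon^*/3$, which proves Theorem 2. ∎
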